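\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\PReg}{\mathsf{PReg}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{When Recurrence Can Be Exploited Efficiently\\ in Online Convex Optimization}
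\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freund's long-term memory problem asks for low regret against a comparator that switches $k$ times among $m$ decisions. \citet{assos} showed, under the hypergraphic planted-clique conjecture, that for exp-concave losses in $d$ dimensions the optimal regret is not always attainable in polynomial time. They asked what is attainable.

We determine the polynomial-time regret over $T$ rounds when the losses are drawn from a constant number of arbitrary unknown distributions that alternate at unknown times. It is
\[
k+\min\{d,\sqrt T\}+\min\{k\sqrt d,\,(kT)^{1/3}\}.
\]
An algorithm attains this rate, up to logarithmic factors, for all Lipschitz exp-concave losses, and under the same conjecture no efficient algorithm improves it by a polynomial factor. The first two terms are the information-theoretic rate, so the computational gap disappears once $k\ge\sqrt T$ or $d\ge\sqrt T$. For adversarial losses we give a deterministic polynomial-time algorithm with dimension-free regret $\tO(\sqrt{mT}+m^{1/3}k^{2/3}T^{1/3})$, where the previous dimension-free bound was $\sqrt{kT}$. In high dimension this is optimal for up to $(mT)^{1/4}$ switches.
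\end{abstract}

\section{Introduction}

An online learner $\A$ commits to a point $x_t$ of a convex set $\K\subseteq\R^d$ and only afterwards sees the loss $f_t$ that it must pay. Over $T$ rounds, its regret to a path $u_{1:T}\in\K^T$ is
\[
\Reg_T(\A;u_{1:T}):=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr).
\]
When the same few situations keep returning, the natural comparators are paths that switch at most $k$ times and visit at most $m\ll k$ points. A learner with long-term memory should pay for learning each point once, and pay little when it comes back. For finitely many experts, \citet{bw} achieved this efficiently, answering a question of Freund.

For exp-concave losses on a continuous domain, regret $\tO(md+k)$ is possible with unlimited computation. The known efficient methods relearn after every switch and incur $\tO(\min\{kd,\sqrt{kT}\})$. \citet{assos} proved that some loss is unavoidable: under the hypergraphic planted-clique conjecture, polynomial-time learners can be forced to incur $(k\sqrt d)^{1-o(1)}$. They left open both the optimal polynomial-time rate and the conditions under which recurrence helps an efficient learner.

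Their hard instances are long, with $T=\Omega(k^2d^{3/2})$, and the recurring decision is useful on a tiny fraction of the rounds. This suggests that the horizon, which enters $\tO(md+k)$ only through logarithms, matters polynomially for efficient learners. Our question is:
\begin{center}
\itshape For which $k$, $d$ and $T$ can a polynomial-time learner exploit recurrence, and by how much?
\end{center}

\subsection{Overview of Our Results}

Our main result answers this question for \emph{recurring environments}, in which each loss is drawn from one of $m$ distributions and the active distribution changes at most $k$ times. The distributions and the change times are arbitrary and unknown. Let
\begin{equation}\label{eq:rho}
\rho=\rho(k,d,T):=\underbrace{k+\min\{d,\sqrt T\}}_{\text{information}}+\underbrace{\min\{k\sqrt d,\,(kT)^{1/3}\}}_{\text{computation}}.
\end{equation}

\paragraph{The polynomial-time rate in recurring environments.}
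Theorem~\ref{thm:stoch} gives expected regret $\tO(\mathrm{poly}(m)\,\rho)$ in polynomial time for all Lipschitz exp-concave losses. It needs no smoothness, no condition number and no separation between the distributions. Theorem~\ref{thm:hard} shows, under the conjecture used by \citet{assos}, that $\rho$ cannot be improved by a polynomial factor for any polynomial scaling of $k$, $d$ and $T$, even when $m=2$.

For constant $m$, a polynomial computational gap is therefore present exactly when
\[
k\gg\sqrt d\qquad\text{and}\qquad T\gg k^2+d^3/k,
\]
where $\gg$ means larger by a polynomial factor. Since $(kT)^{1/3}\le k+\sqrt T$, the regret is always $\tO(k+\sqrt T)$.

\paragraph{A dimension-free bound for adversarial losses.}
Theorem~\ref{thm:adv} drops all stochastic assumptions and gives regret $\tO(\sqrt{mT}+m^{1/3}k^{2/3}T^{1/3})$, with no dependence on $d$. If $d\ge\sqrt{T/m}$ and $m-1\le k\le(mT)^{1/4}$, this matches the information-theoretic lower bound. For example, two recurring points and $T^{1/4}$ switches cost $\tO(\sqrt T)$, as a fixed comparator does, while the earlier bound is $T^{5/8}$. We do not determine the optimal adversarial rate for larger $k$.

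\begin{table}[htb]
\centering
\caption{Regret for exp-concave losses and constant $m\ge2$, up to logarithmic factors.}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Losses & \shortstack{Information-\\theoretic rate} & \shortstack{Previous\\efficient bound} & \shortstack{New\\efficient bound} & \shortstack{Computational\\lower bound}\\
\midrule
Recurring & $k+\min\{d,\sqrt T\}$ & $\min\{kd,\sqrt{kT}\}$ & $\rho$ & $\rho\,T^{-o(1)}$\\
Adversarial & $k+\min\{d,\sqrt T\}$ & $\min\{kd,\sqrt{kT}\}$ & $\sqrt T+k^{2/3}T^{1/3}$ & $\rho\,T^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From Labelings to the Information-Theoretic Rate}\label{sec:it}

The inefficient benchmark comes from a standard meta-expert argument; see, for example, \citet{hpt}. There are at most $m(mT)^k$ labelings of the rounds by $\{1,\dots,m\}$ with at most $k$ switches. Each labeling defines a learner that runs a separate copy of Online Newton Step, or of online gradient descent, for each label. Exponential weights over these learners guarantees, on every loss sequence, regret
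\begin{equation}\label{eq:it}
O\bigl(k\log(mT)+\min\{md\log T,\sqrt{mT}\}\bigr).
\end{equation}
This is optimal up to logarithmic factors, already in recurring environments (Appendix~\ref{app:it}). The running time is exponential in $k$.

\subsection{Overview of the Algorithms and the Reduction}

In a recurring environment, we cut the past into blocks and guess one block that comes from the distribution of interest. We train on all blocks that have not been told apart from it. If training fails, then the gradients along the training trajectory must have different means or second moments on different blocks. We find a direction that shows the difference, discard the offending blocks, and train again. Comparing means directly finds such a direction when the regret exceeds $k\sqrt d$, and a spectral method finds one when it exceeds $(kT)^{1/3}$. Every comparison is a linear constraint on an $m$-dimensional vector of counts, so $\tO(m)$ passes suffice.

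For adversarial losses, we split $\R^d$ into $D$ directions that have carried much gradient energy, and the rest. Relearning the first part after each switch costs $kD$. On the second part we learn a rank-$m$ matrix with one row per block, at cost $\sqrt{mT}+\sqrt{mkT/D}$. The difficulty is that the curvature of the losses does not split across the two parts. We resolve this by regressing the second part on the first, online, inside each block.

The lower bound uses the test of \citet{assos}, which measures the learner's gain over the origin. We change the instance so that it is a recurring environment and fits any prescribed horizon.

\section{Related Work}

\paragraph{Long-term memory.}
Fixed Share \citep{hw} tracks a switching expert, and \citet{bw} and \citet{kaw} added memory of past experts. The latter paper raised linear regression with long-term memory as an open problem. The closest efficient result for infinite classes is that of \citet{hpt}, who use matrix learning to track kernel predictors. It concerns the zero-one loss and comparators whose values on the data are exactly $\pm1$, and its regret is at least of order $\sqrt{kT}$. We share their view of a recurring comparator as a low-rank matrix. Our bounds apply to the square loss and go below $\sqrt{kT}$.

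\paragraph{Switching and dynamic regret.}
The bounds $\tO(kd)$ and $\tO(\sqrt{kT})$ follow from \citet{hs} and \citet{dgs}. For exp-concave losses and path length $P$, \citet{babywang} obtained the rate $T^{1/3}P^{2/3}$ in fixed dimension, and \citet{li} showed that the sharp dimension factor is $d^{1/3}$. The second term of Theorem~\ref{thm:adv} has this shape, with $k$ in place of $P$ and $m$ in place of $d$.

\paragraph{Learning from heterogeneous batches.}
\citet{kong} learn mixtures of linear regressions from batches with Gaussian covariates. \citet{jain} allow different covariate distributions, under moment and condition-number assumptions. We borrow two ideas from these papers: estimating a subspace from products of independent gradient sums, and comparing batches with a reference batch. Our setting has general losses, unknown batch boundaries and arbitrarily ill-conditioned gradients.

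\paragraph{Planted clique and average-case reductions.}
The hypergraphic conjecture is due to \citet{lz}. Our conversion of one edge bit into many independent labels is a rejection kernel, in the sense developed by \citet{mawu}, \citet{hwx} and \citet{bbh}.

\section{Preliminaries}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and let $B_2^d$ be the Euclidean unit ball. We write $\norm\cdot$ for Euclidean and operator norms, and $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and nuclear norms. The letter $C$ denotes absolute constants. Throughout, $1\le k<T$, $m\le T$ and $L:=\log(2dT)$, and $\tO$ hides powers of $L$.

\paragraph{Online learning protocol.}
The set $\K\subseteq B_2^d$ is compact and convex. A loss $f$ is \emph{admissible} if it is differentiable, $\norm{\nabla f}\le1$ on $\K$, and $e^{-f}$ is concave on $\K$. Rescaling reduces $G$-Lipschitz $\alpha$-exp-concave losses on any bounded domain to this case, and multiplies the regret by $\max\{1/\alpha,G\operatorname{diam}(\K)\}$. The learner knows $T$ and may evaluate past losses and their gradients anywhere in $\K$. Running times count arithmetic operations, eigendecompositions, and minimizations of a convex quadratic over $\K$ or over the cone generated by $\K\times\{1\}$.

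\begin{definition}[Tracking regret]
$\Reg_T(\A;m,k)$ is the maximum of $\Reg_T(\A;u_{1:T})$ over all paths in $\K$ with at most $k$ switches and at most $m$ distinct points.
\end{definition}

\begin{definition}[Recurring environment]
An \emph{$(m,k)$-recurring environment} consists of distributions $\D_1,\dots,\D_m$ on admissible losses, called \emph{regimes}, and a fixed sequence $j_{1:T}\in[m]^T$ with at most $k$ switches. The losses $f_t\sim\D_{j_t}$ are independent. Let $F_j=\E_{f\sim\D_j}f$, and let $u_j^*$ minimize $F_j$ on $\K$. The \emph{pseudo-regret} is
\[
\PReg_T(\A):=\E\sum_{t=1}^T\bigl(F_{j_t}(x_t)-F_{j_t}(u^*_{j_t})\bigr)\ge0 .
\]
\end{definition}

The difference $\E[\Reg_T(\A;m,k)]-\PReg_T(\A)$ is nonnegative and does not depend on $\A$. Evaluating it at the learner of Section~\ref{sec:it} and using \eqref{eq:it} gives
\begin{equation}\label{eq:pseudo}
\PReg_T(\A)\le\E[\Reg_T(\A;m,k)]\le\PReg_T(\A)+O(mL\rho).
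\end{equation}

\paragraph{Linearization.}
Define
\[
\phi(f,x)=\tfrac12\bigl(-\nabla f(x),\ip{\nabla f(x)}{x}\bigr)\in\R^{d+1},\qquad
\hat u=\tfrac12(u,1)\in\R^{d+1},\qquad \psi(z)=z-\tfrac12z^2 .
\]
Both vectors have squared norm at most $1/2$. Put $r=\ip{\nabla f(x)}{x-u}=4\ip{\phi(f,x)}{\hat u}$. Concavity of $e^{-f}$ gives $r>-1$ and $f(x)-f(u)\le\log(1+r)$. Since $\log(1+r)\le r-r^2/6$ on $(-1,2]$,
\begin{equation}\label{eq:lin}
f(x)-f(u)\le4\psi\bigl(\ip{\phi(f,x)}{\hat u}\bigr)\qquad\text{for all }x,u\in\K .
\end{equation}

\paragraph{Standard tools.} We use three known results.
\begin{itemize}
\item[(T1)] For $\varepsilon\in(0,1]$ there is an efficient learner $\mathcal B_\varepsilon$ such that, on any sequence of at most $T$ admissible losses and for every $u\in\K$, the numbers $Z_s=\ip{\phi(f_s,x_s)}{\hat u}$ satisfy $\sum_s(Z_s-\varepsilon Z_s^2)\le C\min\{dL/\varepsilon,\sqrt T\}$. Online Newton Step gives the first bound \citep{hak} and online gradient descent gives the second \citep{zink}.
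\item[(T2)] With $N$ experts and admissible losses, Fixed Share has regret $O((s+1)\log(NT))$ to every sequence of experts with $s$ switches \citep{hw}.
\item[(T3)] Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\norm{X_i}\le R$, and let $\sigma^2$ bound both $\norm{\sum_i\E X_iX_i^\top}$ and $\norm{\sum_i\E X_i^\top X_i}$. Then $\Pr(\norm{\sum_iX_i}\ge x)\le(d_1+d_2)\exp\bigl(-x^2/(2\sigma^2+2Rx/3)\bigr)$ \citep{tropp}.
\end{itemize}

\section{Upper Bounds}

\subsection{Recurring Environments}

\begin{theorem}\label{thm:stoch}
There is a randomized polynomial-time algorithm $\A$, which is given neither $m$ nor $k$, such that in every $(m,k)$-recurring environment
\[
\E[\Reg_T(\A;m,k)]=O\bigl((mL)^{11}\rho(k,d,T)\bigr).
\]
\end{theorem}

The core of the algorithm is a procedure, \textsc{Sieve}, that extracts candidate decisions from the losses seen so far. We describe it, prove that one of its outputs is good, and then run Fixed Share on the candidates. For a sufficiently large absolute constant $C_0$, set
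\[
\Lambda=\lceil C_0mL\rceil,\qquad \Gamma=\Lambda^3,\qquad \varepsilon=\Lambda^{-4},\qquad \lambda=\Lambda^9\rho/k,\qquad Q=5\Lambda .
\]
Constants written $C$ do not depend on $C_0$.

\paragraph{Blocks and folds.}
Given $f_{1:t}$ and an integer $\ell$, cut the rounds into \emph{blocks} of $Q\ell$ consecutive rounds, and drop an incomplete last block. Cut each block into $\ell$ cells of $Q$ consecutive rounds, and shuffle every cell independently and uniformly. The $q$th \emph{fold} of a block consists of the $q$th loss of each of its cells.

\textsc{Sieve} makes $\Lambda$ passes. Each pass uses five new folds, which we number $1,\dots,5$ within the pass, and builds a distribution $\nu$ on $\K$ from the first. Every loss $f$ in the other four is paired with an independent point $x_f\sim\nu$. For a function $h(f,x)$, let $\widehat\mu_i^q(h)$ be the sum of $h(f,x_f)$ over fold $q$ of block $i$.

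\begin{algorithm}[htb]
\caption{\textsc{Sieve}$(f_{1:t};m,k,\ell,a)$, where $a$ is a reference block}
\begin{algorithmic}[1]
\STATE Form the blocks and folds, and let $S$ be the set of all blocks.
\FOR{each of $\Lambda$ passes, as long as $a\in S$}
\STATE \textbf{Train.} Put the $|S|\ell$ losses in fold $1$ of the blocks in $S$ in random order, and run $\mathcal B_\varepsilon$ on the first $\lceil|S|\ell/2\rceil$. Let $\nu$ be uniform on its iterates. \textbf{Output} the mean $\bar x$ of $\nu$.
\STATE \textbf{Whiten.} Let $H=2\widehat\mu_a^2(\phi\phi^\top)+\lambda I$ and $\xi=H^{-1/2}\phi$. Write $h_w=\ip{\xi}{w}$.
\STATE \textbf{Propose.} Let $y_i=\widehat\mu_i^3(\xi)$ and $y_i'=\widehat\mu_i^4(\xi)$. Let $\mathcal W$ consist of these unit vectors:\\
(i) for each $i\in S$, a top eigenvector of $\widehat\mu_i^2(\xi\xi^\top)$;\\
(ii) the direction of $y=y_a-|S|^{-1}\sum_{i\in S}y_i$, if $y\ne0$;\\
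(iii) the top $\min\{m,d+1\}$ eigenvectors of $\widehat M=\frac12\sum_{i\in S}(y_iy_i'^\top+y_i'y_i^\top)$.
\STATE \textbf{Filter.} Keep $i$ in $S$ if and only if, for every $w\in\mathcal W$,
\[
\widehat\mu_i^5(h_w^2)\le3\Lambda\qquad\text{and}\qquad|\widehat\mu_i^5(h_w)-\widehat\mu_a^5(h_w)|\le3\Lambda .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Setup for the analysis.}
A block is \emph{pure} if all its rounds have the same regime. At most $k$ blocks are not pure. Fix a regime $j$, and call its pure blocks \emph{targets}. In Lemmas~\ref{lem:conc}--\ref{lem:good} we assume:
\begin{equation}\label{eq:assume}
\text{there are at least $k$ targets, the block $a$ is a target, and $\ell>\lambda$.}
\end{equation}
Let $\mu_i^q$ be the sum of the $\ell$ distributions of the losses in fold $q$ of block $i$. Let $\mu_i$ be the average of these measures over all $Q$ folds; it does not depend on the shuffle. For pure blocks $\mu_i^q=\mu_i$, and for targets both equal $\mu_*:=\ell\D_j$. For any such measure, $\mu(h)$ means $\iint h(f,x)\,d\mu(f)\,d\nu(x)$, with the $\nu$ of the pass in which $h$ is defined.

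\emph{With high probability} means with failure probability at most $(2dT)^{-10}$, conditionally on all that the run has used earlier. The analysis invokes at most $100dT^3$ such events. They hold together with probability at least $1-1/T$, and we assume that they do. The first two lemmas are concentration statements, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
For a block $i$, a fold $q$ and a function $|h|\le1$, consider the inequalities
\begin{gather}
|\mu'(h)-\mu_i(h)|\le\Lambda\sqrt{1+\mu_i(h^2)},\label{eq:c1}\\
\tfrac12\mu_i(\phi\phi^\top)-\Lambda I\preceq\mu'(\phi\phi^\top)\preceq2\mu_i(\phi\phi^\top)+\Lambda I.\label{eq:c2}
\end{gather}
With high probability over the shuffle, they hold for $\mu'=\mu_i^q$ and all $i,q,\nu,h$. Given such a shuffle, if $\nu$ and $h$ are chosen before fold $q$ is used, they hold with high probability for $\mu'=\widehat\mu_i^q$.
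\end{lemma}

From now on we condition on such a shuffle.

\begin{lemma}\label{lem:train}
Let $z=\ip{\phi}{\hat u_j^*}$. In each pass, with high probability,
\[
\sum_{i\in S}\mu_i^1(z)\le C\varepsilon\sum_{i\in S}\mu_i^1(z^2)+C\Lambda^2\varepsilon^{-1}\min\{d,\sqrt T\}.
\]
\end{lemma}

Applying \eqref{eq:c2} to block $a$ gives, in every pass,
\begin{equation}\label{eq:H}
H\succeq\lambda I,\qquad \mu_*(\phi\phi^\top)\preceq H\preceq4\mu_*(\phi\phi^\top)+2\lambda I .
\end{equation}
Hence $\norm\xi^2\le1/\lambda$, and every unit vector $w$ has $|h_w|\le1$ and $\mu_*(h_w^2)\le1$.

The \emph{tests} of a pass are the functions $h_w$ and $h_w^2$ for $w\in\mathcal W$. Call the pass \emph{quiet} if $|\mu_i(g)-\mu_*(g)|\le\Gamma$ for each of its tests $g$ and each block $i$ that is in $S$ when the pass begins. The next proof uses the determinant argument that bounds the eluder dimension of linear functions \citep{rvr}.

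\begin{lemma}\label{lem:quiet}
No target is ever removed from $S$, and at least one pass is quiet.
\end{lemma}

\begin{proof}
Let $h=h_w$ with $w\in\mathcal W$. For a target $i$, \eqref{eq:c1} and $h^4\le h^2$ give $\widehat\mu_i^5(h^2)\le1+\sqrt2\Lambda$ and $|\widehat\mu_i^5(h)-\widehat\mu_a^5(h)|\le2\sqrt2\Lambda$. So targets pass the filter.

Now let $i$ be any block that passes, and put $x=\mu_i(h^2)$. By \eqref{eq:c1}, $x\le3\Lambda+\Lambda\sqrt{1+x}$, which forces $1+x\le4\Lambda^2$. Then $|\mu_i(h)-\mu_*(h)|\le2\Lambda^2+3\Lambda+\sqrt2\Lambda$. Thus a surviving block satisfies $|\mu_i(g)-\mu_*(g)|\le4\Lambda^2$ for every test $g$ of the pass.

Suppose no pass is quiet, and let the test $g_s$ and block $i_s$ witness this in pass $s$. Let $c_s\in[-1,1]^m$ list the means of $g_s$ under $\D_1,\dots,\D_m$. Write $\mu_i=\sum_{j'}\bar N_{ij'}\D_{j'}$, where $Q\bar N_{ij'}$ counts the rounds of regime $j'$ in block $i$, and let $\delta_s=\bar N_{i_s}-\ell e_j$. Then $\norm{\delta_s}\le2T$ and
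\[
|\ip{c_s}{\delta_s}|>\Lambda^3,\qquad |\ip{c_{s'}}{\delta_s}|\le4\Lambda^2\quad(s'<s).
\]
Let $\Omega_s=I/(4T^2)+\sum_{s'\le s}c_{s'}c_{s'}^\top$. We have $\delta_s^\top\Omega_{s-1}\delta_s\le16\Lambda^5$, so Cauchy--Schwarz gives $c_s^\top\Omega_{s-1}^{-1}c_s\ge\Lambda/16\ge1$. Each pass therefore at least doubles the determinant. Bounding the determinant by the trace, and using $\Lambda\le Q\le T$,
\[
2^\Lambda\le(1+4T^2\Lambda)^m\le e^{3mL}.
\]
This is false for large $C_0$.
\end{proof}

Let $\theta_i=\mu_i(\xi)$, $\theta_*=\mu_*(\xi)$ and $\Delta=\theta_*-|S|^{-1}\sum_{i\in S}\theta_i$. The next lemma shows that the few directions in $\mathcal W$ control all directions.

\begin{lemma}\label{lem:means}
In a quiet pass, $\mu_i(\xi\xi^\top)\preceq5\Gamma I$ for all $i\in S$, and $\norm\Delta^2\le\lambda/36$.
\end{lemma}

\begin{proof}
\emph{Step 1: Second moments.}
Multiply \eqref{eq:c2} on both sides by $H^{-1/2}$ and use $\Lambda H^{-1}\preceq I$. This gives
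\[
\tfrac12\mu_i(\xi\xi^\top)-I\preceq\widehat\mu_i^2(\xi\xi^\top)\preceq2\mu_i(\xi\xi^\top)+I.
\]
The eigenvector $w$ in (i) has $\mu_i(h_w^2)\le\Gamma+1$, because the pass is quiet. Hence $\norm{\widehat\mu_i^2(\xi\xi^\top)}\le2\Gamma+3$ and $\norm{\mu_i(\xi\xi^\top)}\le4\Gamma+8\le5\Gamma$. Whether this last bound holds is determined before folds $3$ and $4$ are used, so we may condition on it below.

\emph{Step 2: The case $k\sqrt d\le(kT)^{1/3}$.}
For a fixed unit vector $w$, \eqref{eq:c1} gives $|\ip{y_i-\theta_i}{w}|\le\Lambda\sqrt{1+5\Gamma}\le\Gamma/2$ for all $i\in S$. So $|\ip{y-\Delta}{w}|\le\Gamma$. Apply this to the direction of $\Delta$ and to the $d+1$ coordinate directions:
\[
\ip y\Delta\ge\norm\Delta^2-\Gamma\norm\Delta,\qquad \norm y\le\norm\Delta+\Gamma\sqrt{d+1}.
\]
In a quiet pass every $w\in\mathcal W$ has $|\ip w\Delta|\le\Gamma$, so (ii) gives $\ip y\Delta\le\Gamma\norm y$. Combining the three inequalities yields $\norm\Delta^2\le7\Gamma^2\sqrt d\le7\Gamma^2\rho/k$.

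\emph{Step 3: The case $(kT)^{1/3}<k\sqrt d$.}
Let $M=\sum_{i\in S}\theta_i\theta_i^\top$ and $d_*=\min\{d+1,\ell/\lambda\}$. Lemma~\ref{lem:spectral} in the appendix shows that
\begin{equation}\label{eq:spectral}
\tfrac12M-\tau I\preceq\widehat M\preceq\tfrac32M+\tau I,\qquad
\tau:=7\Gamma^2\bigl(k+d_*+\sqrt{|S|d_*}\bigr).
\end{equation}
We have $k\ell\le|S|\ell\le T$, $\lambda\ge\rho/k$ and $\rho^3\ge kT$. Hence $d_*\le\min\{2d,T/\rho\}\le2\rho$ and $\sqrt{|S|d_*}\le\sqrt{kT/\rho}\le\rho$. So $\tau\le28\Gamma^2\rho$.

Each $\theta_i$ is a combination of the $m$ regime means of $\xi$, so $M$ has rank at most $m$. By \eqref{eq:spectral}, at most $m$ eigenvalues of $\widehat M$ exceed $\tau$. If a unit vector $w$ is orthogonal to the eigenvectors in (iii), then $w^\top\widehat Mw\le\tau$, and so $\sum_{i\in S}\ip{\theta_i}w^2\le4\tau$. Since $S$ contains at least $k$ targets, both $\theta_*$ and the average of the $\theta_i$ have inner product at most $\sqrt{4\tau/k}$ with $w$ in absolute value. Along each eigenvector in (iii), the component of $\Delta$ is at most $\Gamma$ in absolute value. Therefore
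\[
\norm\Delta^2\le m\Gamma^2+16\tau/k\le(m+448)\Gamma^2\rho/k.
\]
In both cases $\norm\Delta^2\le(m+448)\lambda/\Gamma\le\lambda/36$.
\end{proof}

\begin{lemma}\label{lem:good}
The output $\bar x$ of a quiet pass satisfies $F_j(\bar x)-F_j(u_j^*)\le4\lambda/\ell$.
\end{lemma}

\begin{proof}
Let $z=\ip\phi{\hat u_j^*}$ and $A=\mu_*(z)$. By convexity of $F_j$ and \eqref{eq:lin},
\[
0\le\ell\bigl(F_j(\bar x)-F_j(u_j^*)\bigr)\le4A-2\mu_*(z^2).
\]
Thus $\mu_*(z^2)\le2A$, and it suffices to prove $A\le\lambda$. Suppose that $A>\lambda$.

Let $v=H^{1/2}\hat u_j^*$, so that $z=\ip\xi v$. By \eqref{eq:H}, $\norm v^2\le4\mu_*(z^2)+\lambda\le9A$. Lemma~\ref{lem:means} then gives $\mu_i(z^2)\le45\Gamma A$ for $i\in S$. By Lemma~\ref{lem:conc}, $\mu_i^1(z^2)\le91\Gamma A$ and $\mu_i(z)\le\mu_i^1(z)+\Lambda\sqrt{46\Gamma A}$. Since $|S|\ge k$, Lemma~\ref{lem:train} yields
\[
\frac1{|S|A}\sum_{i\in S}\mu_i(z)\le C\varepsilon\Gamma+\frac{C\Lambda^6\rho}{k\lambda}+\Lambda\sqrt{\frac{46\Gamma}{\lambda}}\le\frac C\Lambda\le\frac12 .
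\]
This says that $\ip\Delta v\ge A/2$. Hence $\norm\Delta^2\ge A/36>\lambda/36$, contradicting Lemma~\ref{lem:means}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
After every round $t$, run \textsc{Sieve} on $f_{1:t}$ for all $m,k,\ell\in[T]$ and every block $a$. Add the outputs to a pool, which starts with one arbitrary point. The pool never has more than $T^6+1$ points. Play Fixed Share with one expert per position in the pool; an expert plays an arbitrary point until its position is filled.

Suppose regime $j$ has occurred $n$ times in the first $t$ rounds. Take the true $m$ and $k$, and let $\ell=\lfloor n/(3kQ)\rfloor$. We claim that, with probability at least $1-1/T$, the pool contains a point $x$ with
\begin{equation}\label{eq:pool}
F_j(x)-F_j(u_j^*)\le24kQ\lambda/n=120\Lambda^{10}\rho/n .
\end{equation}
If $\ell\le\lambda$, then $n\le6kQ\lambda$, and every point qualifies because $F_j$ is $1$-Lipschitz. Otherwise there are at least $n/(Q\ell)-(k+1)\ge k$ targets, so \eqref{eq:assume} holds when $a$ is the first of them. Lemmas~\ref{lem:quiet} and~\ref{lem:good}, with $\ell\ge n/(6kQ)$, give \eqref{eq:pool}.

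Now define a sequence of experts. On occurrences $2^p+1,\dots,2^{p+1}$ of regime $j$, use the point with the smallest $F_j$ in the pool as it stood after occurrence $2^p$. On the first occurrence use the initial point. These choices depend only on earlier rounds. By \eqref{eq:pool}, each pair $(j,p)$ contributes expected excess loss at most $120\Lambda^{10}\rho+2$. There are $O(mL)$ pairs, and the sequence has $k+O(mL)$ switches. So (T2) gives $\PReg_T(\A)=O(mL\Lambda^{10}\rho)$, and \eqref{eq:pseudo} completes the proof.
\end{proof}

\subsection{Adversarial Losses}

\begin{theorem}\label{thm:adv}
There is a deterministic polynomial-time algorithm $\A$, using one gradient per round, such that for every sequence of admissible losses and all $m$ and $k$,
\[
\Reg_T(\A;m,k)=O\Bigl(\bigl(\sqrt{mT}+m^{1/3}k^{2/3}T^{1/3}\bigr)\log^3T\Bigr).
\]
The same bound holds against every path with at most $k$ switches that lies in an affine subspace of dimension $m-1$.
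\end{theorem}

The notation of this subsection is independent of the previous one. We first remove the constraint set, combining the conic lifting of \citet{abh} with a gradient correction in the style of \citet{co}.

\begin{lemma}\label{lem:cone}
Given any $v_t\in\R^{d+1}$, one can compute $x_t\in\K$, and then from $\nabla f_t(x_t)$ a vector $\phi_t$, such that $\norm{\phi_t}\le1$, $\ip{\phi_t}{v_t}\le0$, and $f_t(x_t)-f_t(u)\le4\psi(\ip{\phi_t}{\hat u})$ for all $u\in\K$.
\end{lemma}

\begin{proof}
Let $v^+$ be the projection of $v_t$ onto the closed convex cone $\{c\hat u:c\ge0,\ u\in\K\}$, and let $v^-=v_t-v^+$. Then $\ip{v^+}{v^-}=0$, and $\ip{v^-}{\hat u}\le0$ for all $u\in\K$. Choose $x_t$ so that $v^+$ is a multiple of $\hat x_t$. The vector $\phi=\phi(f_t,x_t)$ is orthogonal to $v^+$.

If $\ip\phi{v^-}\le0$, let $\phi_t=\phi$. Otherwise let $\phi_t=\phi-\ip\phi{v^-}v^-/\norm{v^-}^2$. In both cases $\norm{\phi_t}\le\norm\phi$, $\ip{\phi_t}{v_t}\le0$ and $\ip\phi{\hat u}\le\ip{\phi_t}{\hat u}\le1$. Since $\psi$ is increasing on $(-\infty,1]$, the last claim follows from \eqref{eq:lin}.
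\end{proof}

\paragraph{Heavy and light directions.}
The following construction is run for every pair $(\ell,D)$ of powers of two that are at most $T$. Cut the rounds into consecutive blocks of length $\ell$. Each block uses an orthogonal projection $P$, and splits $\phi_t$ into a heavy part $p_t=P\phi_t$ and a light part $h_t=\phi_t-p_t$. To define $P$, let $\Sigma$ be the sum of $h_sh_s^\top$ over all earlier blocks, and project onto the eigenvectors of $\Sigma$ with eigenvalue above $T/D$.

Since $\tr\Sigma\le T$, the rank of $P$ is at most $D$. A block changes $\Sigma$ only on the kernel of $P$. There the norm of $\Sigma$ was at most $T/D$, and it grows by at most $\ell$. By induction over the blocks,
\begin{equation}\label{eq:light}
\sum_{t=1}^Th_th_t^\top\preceq(T/D+\ell)I .
\end{equation}
Inside a block, with sums restricted to that block, define
\begin{gather*}
H_t=I+\sum_{s<t}p_sp_s^\top,\qquad \lambda_t=p_t^\top H_t^{-1}p_t,\qquad a_t=H_t^{-1}\sum_{s<t}p_s,\\
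z_t=\ip{\phi_t}{a_t}=\ip{p_t}{a_t},\qquad b_t=h_t-\Bigl(\sum_{s<t}h_sp_s^\top\Bigr)H_t^{-1}p_t .
\end{gather*}
Both $z_t$ and $b_t$ are linear functions of $\phi_t$, and these functions are known before round $t$. Also $\lambda_t\le1$, so $\sum_t\lambda_t\le2\sum_t\log(1+\lambda_t)\le2D\log(1+T)$ by the determinant formula for rank-one updates.

\begin{lemma}\label{lem:block}
Let all sums run over the rounds $s\le t$ of one block, and put $Z=\sum_s(z_s+\lambda_s)$. Then
\begin{itemize}
\item[(a)] $\sum_s\psi(\ip{\phi_s}w)\le\frac12+Z+\ip{\sum_sb_s}{w}$ whenever $\norm w\le1$;
\item[(b)] $\sum_sb_sb_s^\top\preceq2\sum_sh_sh_s^\top$;
\item[(c)] $\norm{a_{t+1}}^2+\frac14\sum_sz_s^2\le2Z$, where $a_{t+1}$ is computed as if the block continued.
\end{itemize}
\end{lemma}

\begin{proof}
For real targets $y_s$, let $e_s=y_s-p_s^\top H_s^{-1}\sum_{s'<s}y_{s'}p_{s'}$ be the residuals of online ridge regression. We use the identity \citep[see][]{zk}
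\begin{equation}\label{eq:ridge}
\sum_s\frac{e_s^2}{1+\lambda_s}=\min_a\Bigl\{\norm a^2+\sum_s(y_s-\ip{p_s}a)^2\Bigr\}.
\end{equation}
To verify it, note that the objective before round $s$ equals its minimum plus $(a-a^*)^\top H_s(a-a^*)$, where $a^*$ is its minimizer. Adding $(y_s-\ip{p_s}a)^2$ raises the minimum by $e_s^2/(1+\lambda_s)$.

For (a), take $y_s=1-\ip{h_s}w$, so that $e_s=1-z_s-\ip{b_s}w$. Use $e_s^2/(1+\lambda_s)\ge2e_s-1-\lambda_s$ on the left of \eqref{eq:ridge} and $a=w$ on the right. This gives
\[
\sum_s\bigl(1-2z_s-2\ip{b_s}w-\lambda_s\bigr)\le1+\sum_s(1-\ip{\phi_s}w)^2 .
\]
Since $2\psi(x)=1-(1-x)^2$, part (a) follows.

For (b), take $y_s=\ip{h_s}w$ and $a=0$. Then $e_s=\ip{b_s}w$, and $1+\lambda_s\le2$.

For (c), take $y_s=1$, so that $e_s=1-z_s$. The minimum in \eqref{eq:ridge} equals the number of rounds minus $a_{t+1}^\top H_{t+1}a_{t+1}$. Hence
\[
\norm{a_{t+1}}^2\le\sum_s\Bigl(2z_s+\frac{\lambda_s-2\lambda_sz_s-z_s^2}{1+\lambda_s}\Bigr)\le\sum_s\Bigl(2z_s+2\lambda_s-\frac{z_s^2}4\Bigr),
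\]
where we used $-2\lambda_sz_s\le z_s^2/2+2\lambda_s^2$ and $\lambda_s\le1$.
\end{proof}

Let $B$ be the matrix whose $i$th row is the sum of $b_t$ over block $i$. By part (a), it remains to keep $Z$ small in every block and $\norm B$ small overall. We do both with potentials. The matrix potential is of the kind used for online matrix prediction by \citet{frs}. Put $L_0=\log\bigl(3T(1+\log_2T)^2\bigr)$.

\begin{lemma}\label{lem:potential}
The vectors $v_t$ in Lemma~\ref{lem:cone} can be chosen in polynomial time so that, for every pair $(\ell,D)$, each block has $Z\le68DL_0^2$, and $\norm B\le4L_0\sqrt{T/D+\ell}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The potentials.}
Fix $(\ell,D)$, and let $\epsilon=1/(32DL_0)$ and $\eta=(8(T/D+\ell))^{-1/2}$. Each block $I$ has the potential $\prod_{s\in I,\,s\le t}(1+\epsilon z_s)$. The pair $(\ell,D)$ also has the potential $2T+\tr(e^{S_t}-I)$, where
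\[
S_t=\sum_{s\le t}(X_s-X_s^2),\qquad
X_s=\eta\begin{pmatrix}0&\mathbf e_{i(s)}b_s^\top\\ b_s\mathbf e_{i(s)}^\top&0\end{pmatrix},
\]
and $\mathbf e_{i(s)}$ is the standard basis vector indexed by the block of round $s$. Since $S_t$ has rank at most $2T$, this potential is nonnegative, and it is at least $e^{x}$ for every positive eigenvalue $x$ of $S_t$.

Lemma~\ref{lem:block}(b) gives $\sum_s\norm{b_s}^2\le2\ell$ in each block, so $\norm{X_s}\le1/2$. The Golden--Thompson inequality and the bound $e^{x-x^2}\le1+x$ for $x\ge-1/2$ give
\[
\tr e^{S_t}\le\tr e^{S_{t-1}}+\tr\bigl(e^{S_{t-1}}X_t\bigr).
\]
Thus in round $t$ every potential increases by at most a linear function of $\phi_t$ that is known in advance. Let $v_t$ represent the sum of these linear functions over all potentials and all pairs $(\ell,D)$. Since $\ip{\phi_t}{v_t}\le0$, the total of all potentials never exceeds its initial value, which is at most $e^{L_0}$.

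\emph{Step 2: The bound on $Z$.}
We show by induction on time that $|\epsilon z_s|\le1/2$ always. Suppose this holds through round $t$ for all pairs. Then all potentials are nonnegative, so each is at most $e^{L_0}$. For the current block this gives $\epsilon\sum z_s-\epsilon^2\sum z_s^2\le L_0$. Lemma~\ref{lem:block}(c) gives $\sum z_s^2\le8Z$, and therefore
\[
Z\le L_0/\epsilon+8\epsilon Z+2DL_0 .
\]
Hence $Z\le68DL_0^2$. By (c) again, $\norm{a_{t+1}}^2\le136DL_0^2\le1/(4\epsilon^2)$, while $a_{t+1}=0$ if a new block begins. So $|\epsilon z_{t+1}|\le1/2$.

\emph{Step 3: The bound on $B$.}
All eigenvalues of $S_T$ are at most $L_0$. The matrix $\sum_tX_t^2$ is block diagonal. By Lemma~\ref{lem:block}(b) and \eqref{eq:light}, its norm is at most $2\eta^2(T/D+\ell)=1/4$. The largest eigenvalue of $\sum_tX_t$ is $\eta\norm B$, so $\eta\norm B\le L_0+1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
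Fix a comparator path. Its vectors $\hat u_t$ span a space of dimension at most $m$. Split each of its constant segments into dyadic intervals, with at most two of each length. Let $k_\ell\le\min\{2(k+1),T/\ell\}$ be the number of intervals of length $\ell$.

Let $U_\ell$ have one row for each block of length $\ell$, equal to $\hat u_t$ if the block is one of these intervals and to zero otherwise. Then $\norm{U_\ell}_*\le\sqrt m\,\norm{U_\ell}_F\le\sqrt{mk_\ell}$. For any $D$, Lemmas~\ref{lem:cone}--\ref{lem:potential} bound the regret on the intervals of length $\ell$ by
\[
4k_\ell\bigl(\tfrac12+68DL_0^2\bigr)+4\norm B\,\norm{U_\ell}_*
=O\Bigl(L_0^2\bigl(kD+\sqrt{mkT/D}+\sqrt{mT}\bigr)\Bigr).
\]
Choose $D$ within a factor two of $(mT/k)^{1/3}$, and sum over the $O(\log T)$ values of $\ell$.
\end{proof}

Running exponential weights over the algorithms of Theorems~\ref{thm:stoch} and~\ref{thm:adv} gives both guarantees at once, at an additive cost of $\log2$.

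\section{Computational Hardness at Every Horizon}

Let $\mathsf H_0^{(r)}(N)$ be the random $r$-uniform hypergraph on $[N]$ with edge probability $1/2$. Let $\mathsf H_1^{(r)}(N,q)$ be the same model with all edges added inside a uniformly random set of $q$ vertices.

\begin{conjecture}[$r$-HPC; \citealp{lz}]\label{conj}
For every fixed $\beta\in(0,1/2)$, no randomized polynomial-time test tells $\mathsf H_0^{(r)}(N)$ from $\mathsf H_1^{(r)}(N,\lfloor N^\beta\rfloor)$ with both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj} for every fixed $r\ge4$. Fix $\kappa\in(0,1)$ and $\delta,\epsilon>0$, and let $k=\lceil T^\kappa\rceil$ and $d=\lceil T^\delta\rceil$. No randomized polynomial-time algorithm has
\[
\E[\Reg_T(\A;2,k)]\le T^{-\epsilon}\rho(k,d,T)
\]
in every $(2,k)$-recurring environment for all large $T$. This holds already for $\K=B_2^d$ and the losses $\frac18(x_v-Y)^2$ with $v\in[d]$ and $Y\in\{-1,1\}$.
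\end{theorem}

These losses are admissible. The terms $k$ and $\min\{d,\sqrt T\}$ of $\rho$ are unconditional lower bounds (Appendix~\ref{app:it}). So we may assume that the last term of \eqref{eq:rho} has a strictly larger exponent than both, which forces $\kappa<1/2$. Let $\delta'=\min\{\delta,\frac23(1-2\kappa)\}$. Then $\rho=\Theta(T^{\kappa+\delta'/2})$ and $2\kappa+\frac32\delta'\le1$.

Choose an integer $c$ and a number $\beta<1/2$ such that $p=\lfloor2\kappa c\rfloor$ and $s=\lfloor\delta'c\rfloor$ satisfy
\begin{equation}\label{eq:params}
p,s\ge2,\qquad \beta(p+s)/c>\kappa+\delta'/2-\epsilon .
\end{equation}
Any large $c$ and any $\beta$ close enough to $1/2$ will do. Put $r=p+s$, $q=\lfloor N^\beta\rfloor$ and $T=N^c$. Then $N^{p/2}\le k$, $N^s\le d$ and $N^{p+3s/2}\le T$.

\paragraph{Reduction construction.}
Take $r$ disjoint sets of $\lfloor N/r\rfloor$ vertices. A \emph{row} is a choice of one vertex from each of the first $p$ sets, and a \emph{column} is a choice of one vertex from each of the last $s$. Each row and column together specify a different potential edge, so the hypergraph defines a matrix of bits. Identify the $d_0\le N^s$ columns with the first $d_0$ coordinates of $\R^d$. Set
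\[
\gamma=1/\lceil q^{s/2}\rceil,\qquad n=\lfloor q^s/\log^3N\rfloor .
\]
Give each row a block of $d_0n$ consecutive rounds. This uses at most $N^{p+3s/2}\le T$ rounds. On every round draw an independent uniform column $v_t$, and let $f_t(x)=\frac18(x_{v_t}-Y_t)^2$. Rounds outside the blocks get independent fair signs $Y_t$.

It remains to label the rounds inside the blocks. If some column is drawn more than $2n$ times in some block, stop and answer ``null''. By a Chernoff bound this has probability $o(1)$. Otherwise, consider a row and a column that is drawn $n'\le2n$ times in its block. Let $\mathsf U$ be uniform on $\{-1,1\}^{n'}$, and let $\mathsf P$ be the law of $n'$ independent signs of mean $\gamma$. Let $\mathsf P'$ be $\mathsf P$ conditioned on the event that the signs sum to at most $1/(3\gamma)$.

Since $\gamma^2n'\le2/\log^3N$, Hoeffding's inequality shows that this event fails with probability $e^{-\Omega(\log^3N)}$. On the event, the density of $\mathsf P$ relative to $\mathsf U$ is $\prod(1+\gamma Y)\le e^{1/3}$. So $\mathsf P'\le2\mathsf U$ for large $N$. Draw the $n'$ labels from $\mathsf P'$ if the bit is $1$, and from $2\mathsf U-\mathsf P'$ if it is $0$. Both laws depend only on the number of plus signs, so they can be sampled in polynomial time.

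\paragraph{Environment and gain.}
Following \citet{assos}, we run the learner on these losses and compute its gain $G=\sum_t(f_t(0)-f_t(x_t))$.

\begin{lemma}\label{lem:null}
Under $\mathsf H_0^{(r)}(N)$, the probability that the reduction does not stop and $G\ge x$ is at most $e^{-x}$.
\end{lemma}

\begin{proof}
A fair bit produces labels with law $\frac12\mathsf P'+\frac12(2\mathsf U-\mathsf P')=\mathsf U$. Given the columns, all labels are therefore independent fair signs. As in \citet{assos}, if $b=x_{t,v_t}$, then the exponential of the gain in round $t$ has conditional mean $e^{-b^2/8}\cosh(b/4)\le1$. So $\E e^G\le1$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:planted}
There is a number $S_N=\Theta(q^{p+s}/\log^3N)$ such that the following holds. If $\A$ has pseudo-regret $o(S_N)$ uniformly over $(2,k)$-recurring environments, then $G\ge S_N/2$ with probability $1-o(1)$ under $\mathsf H_1^{(r)}(N,q)$.
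\end{lemma}

\begin{proof}
With probability $1-o(1)$, the clique meets each of the $r$ sets in at least $q/(2r)$ vertices. Condition on such a clique. It contains $\Theta(q^p)$ rows and $\Theta(q^s)$ columns, and at most $q^p$ and $q^s$ respectively. Bits in this rectangle equal $1$, and all other bits are independent and fair.

Let $u$ equal $\gamma$ on the clique columns and $0$ elsewhere, so that $\norm u\le1$. Define two regimes with $v$ uniform on $[d_0]$. In the first, $\E[Y\mid v]=u_v$, and $u$ is a minimizer. In the second, $Y$ is fair, and $0$ is a minimizer. Use the first regime on the blocks of clique rows and the second elsewhere. This environment has at most $2q^p\le k$ switches. Its law is within total variation $o(1)$ of the output of the reduction, since the two differ only through stopping and the replacement of $\mathsf P$ by $\mathsf P'$. So we may work in this environment.

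Let $u_t\in\{0,u\}$ be the minimizer in round $t$. The sum $\sum_t(f_t(0)-f_t(u_t))$ has independent terms. Its mean is $n\gamma^2/8$ times the size of the rectangle, which is at least a suitable $S_N$ of the stated order. Its variance is at most a constant times its mean. By Chebyshev's inequality it exceeds $3S_N/4$ with probability $1-o(1)$.

Finally, with $e_t=x_{t,v_t}-u_{t,v_t}$,
\[
\sum_t\bigl(f_t(x_t)-f_t(u_t)\bigr)=\frac18\sum_te_t^2+\frac14\sum_te_t(u_{t,v_t}-Y_t).
\]
The first term is nonnegative and has mean $\PReg_T(\A)=o(S_N)$. The second is a martingale with second moment at most $\PReg_T(\A)/2$. So the total is at most $S_N/4$ with probability $1-o(1)$. Subtracting it from the previous sum gives $G\ge S_N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $\A$ has the stated guarantee. By \eqref{eq:pseudo} and \eqref{eq:params}, its pseudo-regret is $o(S_N)$. Answer ``planted'' when the reduction does not stop and $G\ge S_N/2$. This test runs in polynomial time, and by Lemmas~\ref{lem:null} and~\ref{lem:planted} both of its error probabilities tend to zero. That contradicts Conjecture~\ref{conj}.
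\end{proof}

\section{Conclusion and Future Work}

Efficient learners can exploit recurrence for general exp-concave losses, by an amount that depends on the horizon. With a constant number of recurring distributions, and assuming hypergraphic planted-clique hardness, the price of efficiency is an additive $\min\{k\sqrt d,(kT)^{1/3}\}$, up to subpolynomial factors. With adversarial losses in high dimension, up to $(mT)^{1/4}$ switches add nothing to the order of the regret beyond logarithms.

Two questions remain. For adversarial losses in high dimension, constant $m$ and $k>T^{1/4}$, our bounds place the polynomial-time regret between $\sqrt T+k$ and $k^{2/3}T^{1/3}$, and do not determine it. For recurring environments we have not optimized the factor $m^{11}$, and the right dependence on a growing number of regimes is open.

\section*{AI Disclosure}

This paper, including its proofs, was produced by an AI system. It has not been refereed.

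\appendix

\section{Concentration Proofs for Recurring Environments}\label{app:conc}

Fix a large absolute constant $C_1$, before choosing $C_0$. Say that $N\in\R_+^m$ is \emph{close} to $\bar N\in\R_+^m$ if $|N_j-\bar N_j|\le C_1(\sqrt{L\bar N_j}+L)$ for all $j$. Let $\mu=\sum_jN_j\D_j$ and $\bar\mu=\sum_j\bar N_j\D_j$. If $N$ is close to $\bar N$ and $|h|\le1$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:close1}
|\mu(h)-\bar\mu(h)|\le C_1\Bigl(\sqrt{mL\,\bar\mu(h^2)}+mL\Bigr)\le\tfrac12\Lambda\sqrt{1+\bar\mu(h^2)} .
\end{equation}
Closeness also implies $|N_j-\bar N_j|\le\bar N_j/4+CL$. So every function $\Phi$ with matrix values $0\preceq\Phi\preceq I$ satisfies
\begin{equation}\label{eq:close2}
\tfrac34\bar\mu(\Phi)-\tfrac14\Lambda I\preceq\mu(\Phi)\preceq\tfrac54\bar\mu(\Phi)+\tfrac14\Lambda I .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conc}}

\paragraph{Step 1: The shuffle.}
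The number of rounds of regime $j$ in fold $q$ of block $i$ is a sum of independent indicators, one per cell, and has mean $\bar N_{ij}$. By Bernstein's inequality and a union bound, with high probability the count vector of every fold of every block $i$ is close to $\bar N_i$. Then \eqref{eq:close1} and \eqref{eq:close2} prove the claim for $\mu_i^q$.

\paragraph{Step 2: The losses.}
Given the shuffle, $\widehat\mu_i^q(h)$ is a sum of independent terms bounded by $1$. Its mean is $\mu_i^q(h)$, and its variance is at most $\mu_i^q(h^2)\le2\mu_i(h^2)+\Lambda$. With high probability it deviates from its mean by at most
\[
C\Bigl(\sqrt{L(2\mu_i(h^2)+\Lambda)}+L\Bigr)\le\tfrac12\Lambda\sqrt{1+\mu_i(h^2)} .
\]
Adding \eqref{eq:close1} proves \eqref{eq:c1}.

For \eqref{eq:c2}, let $J=\mu_i^q(\phi\phi^\top)+\Lambda I$. The matrices $J^{-1/2}\phi\phi^\top J^{-1/2}$ of the fold are positive semidefinite, have norm at most $1/\Lambda$, and have means summing to at most $I$. Apply (T3) to their centered versions with $R=\sigma^2=1/\Lambda$. With high probability,
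\[
-\tfrac14J\preceq\widehat\mu_i^q(\phi\phi^\top)-\mu_i^q(\phi\phi^\top)\preceq\tfrac14J.
\]
Together with \eqref{eq:close2}, this gives \eqref{eq:c2}. \qed

\subsection{Proof of Lemma~\ref{lem:train}}

Let $n=|S|\ell$, $n'=\lceil n/2\rceil$ and $\bar\mu=\sum_{i\in S}\mu_i^1$. Let $x_1,\dots,x_{n'}$ be the iterates. Put $z_s(f)=\ip{\phi(f,x_s)}{\hat u_j^*}$, and let $Z_s$ be its value at the $s$th training loss. By the definition of $\nu$, the numbers $\bar\mu(z)$ and $\bar\mu(z^2)$ are the averages over $s$ of $\bar\mu(z_s)$ and $\bar\mu(z_s^2)$.

\paragraph{Step 1: The law of the next loss.}
Let $\pi_s$ be the law of the $s$th training loss, given the earlier ones and the rounds they came from. It is the average distribution of the unused rounds, which form a uniformly random subset of size at least $n/2$. Bernstein's inequality remains valid for sampling without replacement \citep[Theorem~4]{hoeff}. So with high probability the weights of $n\pi_s$ are close to those of $\bar\mu$ for all $s\le n'$. By \eqref{eq:close1}, \eqref{eq:close2} and the arithmetic--geometric mean inequality,
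\begin{equation}\label{eq:next}
\bar\mu(z_s)\le n\pi_s(z_s)+\varepsilon\bar\mu(z_s^2)+\Lambda^2/\varepsilon,\qquad
n\pi_s(z_s^2)\le2\bar\mu(z_s^2)+\Lambda .
\end{equation}

\paragraph{Step 2: From realized to expected values.}
Let $Y_s=Z_s-\varepsilon Z_s^2$, so that $|Y_s|\le1$ and $Y_s^2\le3Z_s^2$. Write $\E_s$ for the conditional expectation before step $s$. Then $\E_se^{-\varepsilon Y_s}\le\exp(-\varepsilon\E_sY_s+\varepsilon^2\E_sY_s^2)$. Markov's inequality for the resulting supermartingale shows that, with high probability,
\[
\sum_s\E_sY_s\le\sum_sY_s+\varepsilon\sum_s\E_sY_s^2+CL/\varepsilon.
\]
Bounding $\sum_sY_s$ by (T1), we obtain
\[
\sum_s\pi_s(z_s)\le4\varepsilon\sum_s\pi_s(z_s^2)+CL\varepsilon^{-1}\min\{d,\sqrt T\}.
\]
Multiply by $n/n'\le2$ and substitute \eqref{eq:next}. \qed

\subsection{The Spectral Estimate}

\begin{lemma}\label{lem:spectral}
If $\mu_i(\xi\xi^\top)\preceq5\Gamma I$ for all $i\in S$, then \eqref{eq:spectral} holds with high probability over folds $3$ and $4$.
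\end{lemma}

\begin{proof}
Let $\Theta$ have rows $\theta_i$ for $i\in S$. For $q\in\{3,4\}$, let $\Theta_q$ have rows $\mu_i^q(\xi)$, and let $E_q$ have rows $\widehat\mu_i^q(\xi)-\mu_i^q(\xi)$. The matrices $\Theta_q$ are fixed and have rank at most $m$. The matrices $E_3$ and $E_4$ are independent and centered. For a unit vector $w$,
\[
w^\top Mw=\norm{\Theta w}^2,\qquad w^\top\widehat Mw=\ip{\Theta_3w+E_3w}{\Theta_4w+E_4w}.
\]

\emph{Step 1: A bound for fixed multipliers.}
By \eqref{eq:c2}, the covariance of a row of $E_q$ is at most $\mu_i^q(\xi\xi^\top)\preceq11\Gamma I$. Its trace is also at most $\ell/\lambda$, and hence at most $11\Gamma d_*$. Let $W$ be a fixed matrix with rows $W_i$ for $i\in S$ and at most $T+d$ columns. Then $W^\top E_q$ is a sum of independent terms $W_i(\xi-\E\xi)^\top$, one per loss, each of norm at most $2\norm W_F$. Their two variance parameters are at most $11\Gamma d_*\norm W^2$ and $11\Gamma\norm W_F^2$. By (T3), except with probability $(2dT)^{-13}$,
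\begin{equation}\label{eq:mult}
\norm{W^\top E_q}\le\omega\bigl(\sqrt{d_*}\norm W+\norm W_F\bigr),\qquad \omega:=CL\sqrt\Gamma\le\frac{\Gamma}{3\sqrt m}.
\end{equation}
We use this bound at most $T+4$ times.

\emph{Step 2: Noise against noise.}
Take $W$ to be the identity, and then each standard basis vector. Since $d_*\ge1$, this gives $\norm{E_3}\le\omega(\sqrt{d_*}+\sqrt{|S|})$ and $\norm{E_3}_F\le2\omega\sqrt{|S|d_*}$. Condition on $E_3$ and take $W=E_3$ to get
\[
\norm{E_3^\top E_4}\le\Gamma^2\bigl(d_*+\sqrt{|S|d_*}\bigr).
\]

\emph{Step 3: Signal against noise.}
Take the columns of $W$ to be an orthonormal basis of the column space of $\Theta_3$. Then \eqref{eq:mult} gives $|\ip{\Theta_3w}{E_4w}|\le\Gamma\sqrt{d_*}\norm{\Theta_3w}$ for all unit $w$. The same holds with the two folds exchanged.

\emph{Step 4: Blocks that are not pure.}
The vector $(\Theta_q-\Theta)w$ has at most $k$ nonzero entries. By \eqref{eq:c1}, each is at most $\Lambda\sqrt{1+5\Gamma}\le\Gamma$ in absolute value. So the vector has norm at most $\Gamma\sqrt k$.

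Put $\sigma=\Gamma(\sqrt k+\sqrt{d_*})$. Steps 2--4 give
\[
|w^\top(\widehat M-M)w|\le2\sigma\norm{\Theta w}+\sigma^2+\norm{E_3^\top E_4}
\le\tfrac12\norm{\Theta w}^2+3\sigma^2+\norm{E_3^\top E_4}\le\tfrac12w^\top Mw+\tau.\qedhere
\]
\end{proof}

\section{The Information-Theoretic Lower Bound}\label{app:it}

We record the standard argument, in the form needed for recurring environments.

\begin{proposition}
Let $\K=B_2^d$ and $2\le m\le k+1$. Every learner has pseudo-regret $\Omega(k+\min\{md,\sqrt{mT}\})$ in some $(m,k)$-recurring environment with losses $\frac18(x_v-Y)^2$.
\end{proposition}

\begin{proof}
For the term $k$, use the two deterministic regimes $\frac18(x_1\pm1)^2$. Choose one independently and uniformly on each of the first $k+1$ rounds, and keep the last one afterwards. The minimizers have zero loss, while the learner has expected loss at least $1/8$ on each of these rounds.

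For the other term, let $n=\lfloor T/m\rfloor$, $d'=\min\{d,\lfloor\sqrt n\rfloor\}$ and $\gamma=\frac14\sqrt{d'/n}$. Draw $u$ uniformly from $\{-\gamma,\gamma\}^{d'}$, so that $\norm u\le1$. For $n$ rounds, draw $v$ uniformly from $[d']$ and $Y$ with mean $u_v$. The excess expected loss of a point $x$ is $\sum_{v\le d'}(x_v-u_v)^2/(8d')$.

Flipping one sign of $u$ changes the law of the $n$ losses by KL divergence at most $3\gamma^2n/d'=3/16$, and so by total variation less than $1/2$. On every round the learner therefore has the wrong sign in each coordinate with probability at least $1/4$. Its pseudo-regret on these rounds, averaged over $u$, is at least $n\gamma^2/32=d'/512$. Concatenate $m$ independent copies, and extend the last one to round $T$.
\end{proof}

\end{document}
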